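\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Sample Average Approximation with Covariate Information:\\ A Square-Root Law in the Dimension of the Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

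\begin{abstract}
We consider stochastic programs whose $d_y$ uncertain parameters are predicted from $d_x$ covariates, with scenarios built from regression residuals. Kannan, Bayraksan and Luedtke proved a finite sample guarantee for the resulting sample average approximation (SAA). With least squares regression, it requires of order $d_xd_y/\kappa^2$ observations for a $\kappa$-optimal decision. We sharpen this guarantee for general Lipschitz costs. If the error density satisfies a one-sided curvature bound, the same SAA needs only of order $d_x(\sqrt{d_y}/\kappa+\ell/\kappa^2)$ observations, where $\ell$ is the metric entropy of the feasible set. If the errors have a Gaussian component, a new extrapolated SAA needs $d_x(\sqrt{d_y}+\ell/\kappa^2)$ observations, and no method can do better; both statements hold up to logarithmic factors. Good decisions are therefore possible long before the prediction error is small. Without a condition on the error density, linear growth in $d_y$ is unavoidable for Lipschitz costs. For two-stage linear programs we obtain square-root growth without such a condition, provided the new covariate lies inside the convex hull of the covariate support.
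\end{abstract}

\section{Introduction}

A decision-maker has $n$ joint observations of a random vector $Y\in\R^{d_y}$ and covariates $X\in\R^{d_x}$. After seeing a new covariate value $x$, she wishes to solve
\begin{equation}\label{sp}
\min_{z\in\Z}\ \E[c(z,Y)\mid X=x]. \tag{SP}
\end{equation}
The vector $Y$ is often much longer than the decision $z\in\R^{d_z}$. A few capacities may have to serve the demands of thousands of customers, or the loads at every node and hour of a power grid. We ask how fast the sample size must grow with $d_y$.

A practical approach to \eqref{sp} is to regress $Y$ on $X$, add each residual to the prediction at $x$, and minimize the average cost over these scenarios. Kannan, Bayraksan and Luedtke \cite{kbl}, henceforth KBL, call this the empirical residuals-based SAA (ER-SAA). Their main finite sample result, \cite[Theorem~8]{kbl}, bounds the probability that its solution is far from optimal. For ordinary least squares (OLS) with sub-Gaussian errors, it yields the sample size
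\begin{equation}\label{kblsize}
n\ \ge\ n^*+\frac{O(1)\sigma^2d_y}{\kappa^2}\Bigl[d_x+\log\frac{O(1)}{\delta}\Bigr]
\end{equation}
for $\kappa$-optimality with probability $1-\delta$ \cite[Proposition~9]{kbl}. Here $\sigma^2$ is the variance proxy of the errors, $n^*$ is a sample size that suffices when the regression function is known, and the dependence on $x$ and on the Lipschitz constant of $c$ is suppressed.

The factor $d_y$ appears because each scenario is charged the Euclidean norm of its regression error. That error, however, is nearly independent of the gradient of the cost, so most of its effect cancels. We quantify the cancellation, without assuming that the cost is smooth, and determine how far it can be exploited.

\subsection{Relation to existing literature}

Residuals were used as scenarios by Ban, Gallien and Mersereau \cite{ban} and by Deng and Sen \cite{deng}. The analysis of KBL has since been carried over to distributionally robust optimization \cite{kbldro}, decision-dependent uncertainty \cite{sun} and offline reinforcement learning \cite{zhu}. Otero and Demeulemeester \cite{otero} combine residuals with learned weights, and they too bound the effect of the regression by the mean norm of the scenario errors. We are not aware of earlier work that lowers the power of $d_y$ in \eqref{kblsize}.

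Reweighted SAA and direct regression of the cost on the covariates \cite{bk,hong} avoid predicting $Y$, but their rates are nonparametric in $d_x$. Hu, Kallus and Mao \cite{hu} obtain fast rates for linear costs under a margin condition. Our bounds are linear in $d_x$, allow nonlinear costs and use no margin condition.

Our extrapolated SAA is related to simulation extrapolation \cite{cook} and to bias reduction for smooth functionals of a high-dimensional parameter \cite{kz,kl,chang}. The typical rate in the latter literature is $n^{-1/2}+(d/n)^{m/2}$ for an $m$-smooth functional in dimension $d$, which is informative when $n>d$. We use the fact that the objective is a convolution with the error law to reach $n\approx\sqrt{d_y}$, although that law is unknown. A threshold of $\sqrt d$ also occurs in sample amplification for Gaussian location models \cite{axelrod}.

Several of our tools are borrowed. The interpolation in Lemma~\ref{lem:key} is modeled on the Maurey--Pisier proof of Gaussian concentration \cite{pisier}. The second moment identity for Gaussian mixtures is that of Ingster and Suslina \cite{ingster}. Squares serve as interpolation nodes in work on approximate degree \cite{spalek}. Combining balancing weights with a regression adjustment is familiar from \cite{athey}. Our main lower bound uses soft covering by random codes \cite{wyner,cuff}; random codes also appear in a recent lower bound for probability estimation \cite{feldman}.

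\subsection{Summary of main contributions}

In this summary we drop logarithmic factors and treat $\delta$, $\norm{x}$, the Lipschitz constant and the scales of the errors as constants. The entropy $\ell$ is at most of order $d_z$, up to a logarithm, when $c$ is Lipschitz in $z$.
\begin{enumerate}\itemsep0em
\item We refine the finite sample theorem of KBL for general regression procedures and heteroscedastic errors with a regular density (Theorem~\ref{thm:main}). For ER-SAA with OLS, the term $d_xd_y/\kappa^2$ becomes $d_x(\sqrt{d_y}/\kappa+\ell/\kappa^2)$.
\item We introduce an extrapolated SAA that needs $d_x(\sqrt{d_y}+\ell/\kappa^2)$ observations when the errors have a Gaussian component (Theorem~\ref{thm:extra}).
\item For costs convex in $y$, including two-stage linear programs, we obtain growth of order $\sqrt{d_y}/\kappa$ at interior covariates, with no assumption on the errors beyond those of KBL (Theorem~\ref{thm:convex}).
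\item We prove that the bound in item 2 is minimax optimal, and that every method needs of order $d_y/\kappa^2$ observations if neither regularity nor convexity is assumed (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Data-driven SAA frameworks}

We use the model of KBL,
\[
Y=f^*(X)+Q^*(X)\eps,
\]
where $Q^*(X)\succ0$ and the zero-mean error $\eps$ is independent of $X$. The observations $(y^i,x^i)$, $i\in[n]$, are i.i.d.\ with errors $\eps^i$. We fix $x$, suppress it where possible, and put $\xi:=Q^*(x)\eps$ and $\xi^i:=Q^*(x)\eps^i$. The true objective and the full-information SAA objective are
\[
g(z):=\E\,c(z,f^*(x)+\xi),\qquad g_n^*(z):=\frac1n\sum_{i=1}^n c(z,f^*(x)+\xi^i).
\]
As in \cite{kbl}, $\Z$ is compact, $g$ is finite and lower semicontinuous, all minima are attained and all selections are measurable. Let $S^\kappa$ be the set of $\kappa$-optimal solutions of \eqref{sp}, and $S^*:=S^0$.

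The ER-SAA minimizes
\[
\hat g_n(z):=\frac1n\sum_{i=1}^n c(z,\hat y^i),\qquad
\hat y^i:=\hat f(x)+\hat Q(x)\hat Q(x^i)^{-1}\bigl(y^i-\hat f(x^i)\bigr),
\]
where $\hat f$ and $\hat Q$ are regression estimates. KBL also propose two jackknife variants. The J-SAA omits observation $i$ from the estimates evaluated at $x^i$, and the J+-SAA omits it from all estimates in $\hat y^i$. For any of the three, $\hat S_n$ is the set of minimizers and $\tilde\eps^i:=\hat y^i-f^*(x)-\xi^i$ is the deviation of scenario $i$.

\begin{assumption}\label{a:lip}
Each $c(z,\cdot)$ is $L$-Lipschitz on $\R^{d_y}$. For each $t>0$, $\Z$ has a finite $t$-net, that is, a subset that contains for every $z\in\Z$ some $z'$ with $\sup_y|c(z,y)-c(z',y)|\le t$. The least size of such a net is $N(t)$.
\end{assumption}

A cost given only on a closed convex support is extended by projecting onto the support, as KBL do with their scenarios. If $c(\cdot,y)$ is $L_z$-Lipschitz and $\Z$ has diameter $D$, then $\log N(t)\le d_z\log(1+2L_zD/t)$.

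\begin{example}[Two-stage stochastic LP]\label{ex:lp}
Let $c(z,y)=c_z^\top z+\min\{c_v^\top v: Wv=y-Tz,\ v\ge0\}$ be finite for all $z$ and $y$. By duality, $c$ is a maximum of finitely many affine functions. It therefore satisfies Assumption~\ref{a:lip} and is convex in $y$. The set $\Z$ may include integrality constraints.
\end{example}

\begin{example}[Linear model]\label{ex:lin}
Here $Q^*=\hat Q\equiv I$ and $f^*(X)=\theta^*+\Theta^*X$. The error $\eps$ is sub-Gaussian with variance proxy $\sigma^2$. The covariates are standardized: $X$ is sub-Gaussian with proxy $O(1)$ and $\E XX^\top=I$.
\end{example}

\paragraph{Notation.} We write $\norm\cdot$ for the Euclidean or operator norm, $\norm\cdot_F$ for the Frobenius norm, $G$ for a standard Gaussian vector, and $O(1)$ for a sufficiently large absolute constant. A vector $V$ is sub-Gaussian with proxy $\tau^2$ if $\E e^{\ip uV}\le e^{\tau^2\norm u^2/2}$ for all $u$; its coordinates may be dependent. In proofs, $d:=d_y$. We use three standard facts \cite{vershynin,wainwright}.
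\begin{itemize}\itemsep0em
\item[(F1)] A real variable with $\E e^{\lambda V}\le2e^{\lambda^2s^2}$ for all $\lambda$, or with Orlicz norm $\norm V_{\psi_2}\le s$, has proxy $O(1)s^2$ after centering. Square roots of proxies are subadditive.
\item[(F2)] A centered $L$-Lipschitz function of $G$ has proxy $L^2$, and hence variance at most $L^2$.
\item[(F3)] For $m$ i.i.d.\ vectors in $\R^p$ with $\E VV^\top=I$ and marginals of $\psi_2$-norm $O(1)$, with probability $1-\delta$ we have $\norm{m^{-1}\sum_iV_iV_i^\top-I}\le O(1)\max\{r,r^2\}$, where $r^2=(p+\log(2/\delta))/m$.
\end{itemize}

\section{Analysis of the residuals-based SAA}

Section~\ref{s:prelim} bounds the effect of a random perturbation on a single scenario. Section~\ref{s:finite} derives the finite sample guarantee and sample size estimates.

\subsection{Preliminary results}\label{s:prelim}

\begin{assumption}\label{a:reg}
The vector $\xi$ has a density $p$ such that, for some $\rho>0$,
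\[
p(y)^2\le p(y+v)\,p(y-v)\,e^{\norm v^2/\rho^2},\qquad\forall y,v\in\R^{d_y}.
\]
\end{assumption}

Assumption~\ref{a:reg} holds if $\nabla^2(-\log p)\preceq\rho^{-2}I$, and it does not require log-concavity. By the Cauchy--Schwarz inequality, it is preserved when any independent vector is added to $\xi$. It thus covers Gaussian errors with covariance at least $\rho^2I$, as in the experiments of KBL, and all location mixtures of them.

The first lemma is standard.

\begin{lemma}\label{lem:norm}
Let $V_1,\dots,V_n\in\R^d$ be sub-Gaussian with proxies $\tau_i^2$ and arbitrarily dependent, and let $\tau^2:=\frac1n\sum_i\tau_i^2$. Then $\E e^{t\norm{V_i}^2}\le(1-2t\tau_i^2)^{-d/2}$ for $0\le 2t\tau_i^2<1$. With probability at least $1-\delta$, we have $\frac1n\sum_i\norm{V_i}^2\le4\tau^2(d+\log(1/\delta))$.
\end{lemma}
\begin{proof}
We have $\E e^{t\norm{V_i}^2}=\E e^{\sqrt{2t}\ip G{V_i}}\le\E e^{t\tau_i^2\norm G^2}$, which gives the first claim. Jensen's inequality with weights $\tau_i^2/(n\tau^2)$ then gives $\E\exp(\sum_i\norm{V_i}^2/(4n\tau^2))\le2^{d/2}$. Apply Markov's inequality.
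\end{proof}

The next lemma replaces the bound $|\phi(\xi+v)-\phi(\xi)|\le L\norm v$, on which the analysis of KBL rests. We allow affine perturbations because estimating $Q^*$ rescales the errors.

\begin{lemma}\label{lem:key}
Let $\xi$ satisfy Assumption~\ref{a:reg}, let $\phi$ be $L$-Lipschitz, and let $\T\subseteq\R^{d_y}$ be convex. Let $v(y)=a+Hy$ be a random affine map, independent of $\xi$, with $\norm H\le\frac12$. Suppose $v(y)$ is sub-Gaussian with proxy $\tau^2$ for every $y\in\T$. Define
\[
D:=\phi(\xi+v(\xi))-\phi(\xi)-\tfrac L2\norm{Hv(\xi)},\qquad A:=\frac{\norm{v(\xi)}^2}{2\rho^2}+\norm H_F^2,
\]
and let $\mathcal E$ be the event that $\xi$ and $\xi+v(\xi)$ lie in $\T$. Then $\E[e^{\lambda D-A}1_{\mathcal E}]\le e^{\lambda^2L^2\tau^2}$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
Since $\phi$ is a uniform limit of smooth $L$-Lipschitz functions, we may assume it is smooth. Put $T_sy:=y+sv(y)$. Because $v(T_s\xi)=v(\xi)+sHv(\xi)$, integrating along the segment gives
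\[
D\le\int_0^1\ip{\nabla\phi(T_s\xi)}{v(T_s\xi)}\,ds.
\]
Let $F(y):=1_\T(y)\exp(\lambda\ip{\nabla\phi(y)}{v(y)})$. By Jensen's inequality and the convexity of $\T$, we have $e^{\lambda D}1_{\mathcal E}\le\int_0^1F(T_s\xi)\,ds$.

Fix $s\in[0,1]$ and condition on $v$. Assumption~\ref{a:reg}, the Cauchy--Schwarz inequality and two affine changes of variables give
\begin{align*}
\int F(T_sy)\,e^{-\norm{v(y)}^2/(2\rho^2)}p(y)\,dy
&\le\int F(T_sy)\sqrt{p(T_sy)\,p(T_{-s}y)}\,dy\\
&\le\det(I-s^2H^2)^{-1/2}\Bigl(\int F(y)^2p(y)\,dy\Bigr)^{1/2}.
\end{align*}
Since $|\operatorname{tr}H^{2m}|\le4^{1-m}\norm H_F^2$, we have $-\log\det(I-s^2H^2)=\sum_{m\ge1}s^{2m}\operatorname{tr}(H^{2m})/m\le\frac43\norm H_F^2$. The determinant factor is therefore at most $e^{\norm H_F^2}$. Averaging over $v$ and using the concavity of the square root,
\[
\E\bigl[F(T_s\xi)e^{-A}\bigr]\le\Bigl(\int\E[F(y)^2]\,p(y)\,dy\Bigr)^{1/2}.
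\]
For fixed $y$, the vector $\nabla\phi(y)$ is deterministic and has norm at most $L$. Hence $\E[F(y)^2]\le e^{2\lambda^2L^2\tau^2}$.
\end{proof}

\subsection{Finite sample guarantees}\label{s:finite}

In the next assumption and theorem, probabilities are conditional on $x^1,\dots,x^n$.

\begin{assumption}\label{a:dec}
There is a convex set $\T$ such that $\tilde\eps^i=v_i(\xi^i)+r^i$ for each $i\in[n]$. Here $v_i(y)=a^i+H^iy$ is a random affine map independent of $\xi^i$, $\norm{H^i}\le\frac12$, and $v_i(y)$ is sub-Gaussian with proxy $\tau_i^2$ for all $y\in\T$. The remainders $r^i$ are arbitrary.
\end{assumption}

The assumption always holds with $v_i=0$, and the aim is to move as much as possible into $v_i$. For the J+-SAA with any regression procedure, $\tilde\eps^i$ is an affine function of $\xi^i$ whose coefficients are independent of $\xi^i$. One then places the centered part of this function in $v_i$, and its bias and any truncation error in $r^i$. For the ER-SAA and J-SAA, $r^i$ also receives the influence of observation $i$ on the fit. Define
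\[
\tau^2:=\frac1n\sum_i\tau_i^2,\quad
A_n:=\frac1n\sum_i\Bigl(\frac{\norm{v_i(\xi^i)}^2}{2\rho^2}+\norm{H^i}_F^2\Bigr),\quad
R_n:=\frac1n\sum_i\Bigl(\norm{r^i}+\tfrac12\norm{H^iv_i(\xi^i)}\Bigr),
\]
and let $\mathcal E_n$ be the event that all $\xi^i$ and $\xi^i+v_i(\xi^i)$ lie in $\T$.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:lip} to~\ref{a:dec} hold. For all $t>0$ and $\alpha\ge0$,
\begin{equation}\label{main}
\pr\Bigl\{\sup_{z\in\Z}|\hat g_n(z)-g_n^*(z)|>t\Bigr\}\le2N(t/8)\exp\Bigl(\alpha-\frac{t^2}{16L^2\tau^2}\Bigr)+\pr\{A_n>\alpha\}+\pr\Bigl\{R_n>\frac t{4L}\Bigr\}+\pr(\mathcal E_n^c).
\end{equation}
Adding $\pr\{\sup_z|g_n^*(z)-g(z)|>t\}$ to the right-hand side gives a bound on $\pr\{\hat S_n\not\subseteq S^{4t}\}$. The same sum bounds $\pr\{\dist(\hat z_n,S^*)\ge\eta\}$ for $\hat z_n\in\hat S_n$, whenever $4t$ is less than the smallest optimality gap at distance $\eta$ or more from $S^*$.
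\end{theorem}
\begin{proof}
Fix a sign and a point $z$ of a $(t/8)$-net, and let $\phi:=\pm c(z,f^*(x)+\cdot)$. Let $D_i$ be the variable $D$ of Lemma~\ref{lem:key} for $(\xi^i,v_i)$, and put $\bar D:=\frac1n\sum_iD_i$. Then $\pm(\hat g_n(z)-g_n^*(z))\le\bar D+LR_n$. Lemma~\ref{lem:key} and the convexity of the exponential give
\[
\E\bigl[\exp(\lambda\bar D-A_n-\lambda^2L^2\tau^2)1_{\mathcal E_n}\bigr]\le1.
\]
This step needs no independence across $i$. With $\lambda=t/(4L^2\tau^2)$, Markov's inequality yields
\[
\pr\{\bar D>t/2,\ A_n\le\alpha,\ \mathcal E_n\}\le\exp\bigl(\alpha-t^2/(16L^2\tau^2)\bigr).
\]
If $\tau=0$, then $\bar D=0$ and this term is read as zero. A union bound proves \eqref{main}, since passing from the net to $\Z$ costs $t/4$. The other claims follow because $\sup_z|\hat g_n-g|\le2t$ implies $\hat S_n\subseteq S^{4t}$.
\end{proof}

With $v_i=0$ and $\T=\R^{d_y}$, Assumption~\ref{a:reg} is not used, and \eqref{main} is, up to a constant, the mean deviation bound from which KBL derive their Theorem~8. In general, \eqref{main} bounds the error by a multiple of
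\[
LR_n+L\tau\sqrt{\log N}+L\tau\sqrt{A_n}.
\]
The norm of the centered regression error enters through $A_n$, where it is multiplied by $\tau$, the error in a single direction.

We now turn to sample sizes. Fix $\delta\in(0,1)$ and $0<\kappa\le L\sigma$. Decreasing $\rho$ if necessary, assume $\rho\le\sigma$. Put
\[
\ell_k:=\log\frac{eN(\kappa/(32k))}{\delta},\qquad\ell:=\ell_1,\qquad
\Lambda:=\frac{L^2\sigma^2}{\kappa^2}\,\ell+\frac{L\sigma^2}{\rho\kappa}\sqrt{d_y+\log(1/\delta)}.
\]
Let $n^*$ be such that $\pr\{\sup_z|g_m^*-g|>\kappa/4\}\le\delta/2$ for all $m\ge n^*$. KBL assume that
\begin{equation}\label{sigc}
c(z,f^*(x)+\xi)-g(z)\ \text{ is sub-Gaussian with proxy $\sigma_c^2$ for every }z\in\Z.
\end{equation}
In that case a union bound over a net allows $n^*=O(1)\sigma_c^2\ell/\kappa^2$.

\begin{proposition}\label{prop:lin}
Suppose Assumptions~\ref{a:lip} and~\ref{a:reg} hold, $Q^*=\hat Q\equiv I$, and $\eps$ is sub-Gaussian with proxy $\sigma^2$.
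\begin{enumerate}
\item Suppose $\tilde\eps^i=b^i+\sum_jB_{ij}\eps^j$, where $b^i$ and $B\in\R^{n\times n}$ depend only on the covariates. Let $h:=\frac1n\max\{\norm B_F^2,\sum_i|B_{ii}|\}$. If $\frac Ln\sum_i\norm{b^i}\le\kappa/32$ and $1/h\ge O(1)\Lambda$, then $\sup_z|\hat g_n-g_n^*|\le\kappa/4$ with conditional probability at least $1-\delta/4$.
\item In Example~\ref{ex:lin}, the ER-SAA with OLS satisfies $\pr\{\hat S_n\subseteq S^\kappa\}\ge1-\delta$ whenever
\[
n\ \ge\ n^*+O(1)\,(d_x+\norm x^2)\,\Lambda.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For part 1, take $\T=\R^d$, $H^i=0$, $a^i=\sum_{j\ne i}B_{ij}\eps^j$ and $r^i=b^i+B_{ii}\eps^i$, so that $\tau^2\le\sigma^2h$. Let $d':=d+\log(12/\delta)$. Apply Lemma~\ref{lem:norm} to the vectors $a^i$, and to the vectors $|B_{ii}|^{1/2}\eps^i$ together with the Cauchy--Schwarz inequality. With probability $1-\delta/6$,
\[
A_n\le\alpha:=2\sigma^2hd'/\rho^2,\qquad\frac1n\sum_i|B_{ii}|\norm{\eps^i}\le2\sigma h\sqrt{d'}\le\frac{\kappa}{32L}.
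\]
The condition on $h$ also gives $\kappa^2/(256L^2\sigma^2h)\ge\alpha+\log(24N(\kappa/32)/\delta)$. Now use Theorem~\ref{thm:main} with $t=\kappa/4$.

For part 2, by (F3) the Gram matrix of the vectors $(1,x^i)$ is at least $\frac n2I$ with probability $1-\delta/4$. Write $\hat f(x')=\sum_jw_j(x')y^j$. Then $b^i=0$, $B_{ij}=w_j(x)-w_j(x^i)$ and $\norm{w(x)}^2\le2(1+\norm x^2)/n$. The matrix $(w_j(x^i))_{ij}$ is an orthogonal projection of rank $d_x+1$. Hence
\[
\frac{\norm B_F^2}n\le2\norm{w(x)}^2+\frac{2(d_x+1)}n,\qquad\frac1n\sum_i|B_{ii}|\le\frac{\norm{w(x)}}{\sqrt n}+\frac{d_x+1}n.
\]
Thus $h\le O(1)(d_x+\norm x^2)/n$, and part 1 applies.
\end{proof}

Part 2 improves on \eqref{kblsize} when $\ell$ is small relative to $d_y$. With the other parameters fixed, the ER-SAA is asymptotically optimal whenever $d_y=o(n^2)$. This includes $d_y\gg n$, where the prediction error diverges and the consistency assumption of KBL fails. Part 1 covers every linear smoother and its jackknife variants. For example, the ER-SAA with $\nu$ nearest neighbors has $h\le2/\nu$, so the variance condition asks for only $O(1)\Lambda$ neighbors.

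\begin{remark}[Estimated heteroscedasticity]
Let Assumptions~\ref{a:lip} and~\ref{a:reg} hold, and let $\xi$ have independent coordinates and proxy $\sigma^2$. Let $Q^*$ and $\hat Q$ be diagonal, with each coordinate fitted from its own responses. For the J+-SAA, $\tilde\eps^i_j=\sigma a_{ij}+e_{ij}\xi^i_j$. Given the covariates, the pairs $(a_{ij},e_{ij})$ are independent across $j$ and independent of $\xi^i$. Suppose that all $|a_{ij}|$ and $|e_{ij}|$ are at most $\omega\le\frac14$ with probability $1-\delta$, and that their truncations to $[-\omega,\omega]$ have means of size at most $\omega^2$.

Put $s:=\sigma\sqrt{2\log(2nd_y/\delta)}$ and $\T:=[-2s,2s]^{d_y}$, and build $v_i$ from the centered truncations. Hoeffding's lemma allows $\tau=6\omega s$. With probability $1-2\delta$, no truncation occurs and all $|\xi^i_j|\le s$. Then $\mathcal E_n$ holds, $A_n\le12\omega^2s^2d_y/\rho^2$ and $R_n\le6\omega^2s\sqrt{d_y}$. Theorem~\ref{thm:main} gives $\sup_z|\hat g_n-g_n^*|\le\kappa/4$ with probability $1-3\delta$, provided $\omega^{-2}\ge O(1)\Lambda\log(2nd_y/\delta)$. The square-root law thus extends to estimators for which $\omega$ is of order $n^{-1/2}$ up to logarithms. This property has to be checked for the estimator at hand.
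\end{remark}

\section{Two modifications of the ER-SAA}

This section concerns Example~\ref{ex:lin}. The proofs are in Appendix~\ref{app}.

\subsection{An extrapolated SAA}

The term $\sqrt{d_y}/\kappa$ in $\Lambda$ reflects a bias, since the regression error spreads out the scenarios. We increase this spread by known amounts and extrapolate to zero spread.

\begin{assumption}\label{a:gauss}
The error has the form $\eps=U+\rho G$, where $U$ is independent of $G$.
\end{assumption}

The method uses neither $\rho$ nor the law of $U$. Given an order $k$, put
\[
m_j:=(2j-1)^2,\qquad\gamma_j:=\prod_{l\in[k]\setminus\{j\}}\frac{m_l}{m_l-m_j}\quad(j\in[k]),\qquad K:=m_k.
\]
Reserve the first $n_0:=\lceil n/2\rceil$ observations for scenarios. From the others, form $K$ disjoint blocks of $n_1:=\lfloor n/(4K)\rfloor$ disjoint pairs. In block $l$, regress the within-pair differences of $y$ on those of $x$ by OLS without intercept, and call the slope $\hat\Theta_l$. For each $i\le n_0$, draw an independent uniform permutation $\pi_i$ of $[K]$. The \emph{extrapolated SAA} minimizes
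\[
\hat g^{E}_n(z):=\frac1{n_0}\sum_{i=1}^{n_0}\sum_{j=1}^k\gamma_j\,c\Bigl(z,\ y^i+\sum_{l=1}^{m_j}(-1)^{l+1}\hat\Theta_{\pi_i(l)}(x-x^i)\Bigr).
\]
Because $m_j$ is odd, the alternating sum estimates $\Theta^*$. Differencing makes the block errors symmetric, so the error of this sum is distributed as a sum of $m_j$ block errors.

\begin{theorem}\label{thm:extra}
Consider Example~\ref{ex:lin} under Assumptions~\ref{a:lip} and~\ref{a:gauss}, and let $k=\lceil\log_2(16L\sigma/\kappa)\rceil$. With probability at least $1-\delta$, every minimizer of $\hat g_n^E$ lies in $S^\kappa$, provided
\[
n\ \ge\ 2n^*+O(1)\,k^4\Bigl(d_x+\norm x^2+\log\frac n\delta\Bigr)\Bigl[\frac{\sigma^2}{\rho^2}\sqrt{d_y}+\frac{L^2\sigma^2}{\kappa^2}\,\ell_k\Bigr].
\]
\end{theorem}

Up to logarithms, the dimension $d_y$ now imposes a fixed cost that does not grow as $\kappa$ decreases. The weights $\gamma_j$ alternate in sign, however, so $\hat g_n^E$ need not be convex when $c$ is.

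\subsection{An optimistic SAA for convex costs}

When $c(z,\cdot)$ is convex, no density is needed. Suppose there are weights, depending only on the covariates, with
\begin{equation}\label{weights}
0\le w_i\le\Gamma/n,\qquad\sum_iw_i=1,\qquad\sum_iw_ix^i=x.
\end{equation}
Let $\hat\Theta$ be the slope of the $w$-weighted least squares fit with intercept. Put $\norm\Theta_w^2:=\sum_iw_i\norm{\Theta(x-x^i)}^2$ and $R^2:=4\sigma^2\Gamma(d_xd_y+\log(3/\delta))/n$. The \emph{optimistic SAA} minimizes
\[
\hat g_n^{O}(z):=\min\Bigl\{\sum_{i=1}^nw_i\,c\bigl(z,y^i+\Theta(x-x^i)\bigr):\ \norm{\Theta-\hat\Theta}_w\le R\Bigr\}.
\]
For Example~\ref{ex:lp} with polyhedral $\Z$, this is a single second-order cone program.

\begin{theorem}\label{thm:convex}
Consider Example~\ref{ex:lin}. Suppose Assumption~\ref{a:lip}, \eqref{sigc} and \eqref{weights} hold, and each $c(z,\cdot)$ is convex. With conditional probability at least $1-\delta$ given the covariates, every minimizer of $\hat g_n^O$ lies in $S^\kappa$, provided
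\[
n\ \ge\ O(1)\,\Gamma\Bigl[\frac{\sigma_c^2}{\kappa^2}\,\ell+\frac{L\sigma}{\kappa}\sqrt{(d_x+\ell)\bigl(d_xd_y+\log(1/\delta)\bigr)}\Bigr].
\]
\end{theorem}

Suitable weights exist when $x$ is interior to the convex hull of the support of $X$. To see this, choose finitely many support points whose hull has $x$ in its interior, and small disjoint balls around them. Except with probability exponentially small in $n$, each ball contains a fixed fraction of the sample, and $x$ is then a convex combination of the sample means of the balls. The resulting $\Gamma$ depends only on $x$ and the law of $X$, and not on $d_y$ or $\kappa$. It can be large when $x$ is far from the center of the data.

\section{Lower bounds}

In this section $X$ is uniform on $\{-1,1\}^{d_x}$ and $\kappa\le L\sigma$. An \emph{instance} consists of a linear model as in Example~\ref{ex:lin} and a cost that satisfies Assumption~\ref{a:lip} and \eqref{sigc} with $\sigma_c\le L\sigma$. A \emph{method} is any randomized map from the cost, $x$ and the data to $\Z$. We say that $n$ is \emph{insufficient} for a class of instances if every method, on some instance of the class, returns a point outside $S^\kappa$ with probability at least $0.3$.

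\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}
\item Let $d_y\ge O(1)\log(2d_x)$. Let $x=0$, or let $x$ be arbitrary and $d_x\ge O(1)\log d_y$. For instances with $|\Z|=2$ that satisfy Assumption~\ref{a:gauss} with $\rho=c_0\sigma$, every $n\le c_0d_x\sqrt{d_y/\log(d_xd_y)}$ is insufficient.
\item Let $x\in\{-1,1\}^{d_x}$ and $8\le N\le e^{d_y/8}$. For instances with $|\Z|=N$ and $\eps=\sigma G$, every $n\le c_0d_xL^2\sigma^2\kappa^{-2}\log N$ is insufficient.
\item Let $x=0$ and $d_y\ge32$. For instances with $|\Z|=2$ and no condition on the error density, every $n\le c_0L^2\sigma^2d_y/\kappa^2$ is insufficient, even if the error law is known.
\end{enumerate}
\end{theorem}

Parts 1 and 2, together with Theorem~\ref{thm:extra}, determine the minimax sample size.

\begin{corollary}
Let $d_y\ge O(1)\log(2d_x)$ and $8\le N\le e^{d_y/8}$. Consider all $x$ with $\norm x^2\le d_x$, and all instances with $|\Z|\le N$ that satisfy Assumption~\ref{a:gauss} with $\rho=c_0\sigma$. The least $n$ for which some method always returns a $\kappa$-optimal decision with probability at least $3/4$ is
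\[
d_x\Bigl(\sqrt{d_y}+\frac{L^2\sigma^2}{\kappa^2}\log N\Bigr),
\]
up to factors polylogarithmic in $d_x$, $d_y$ and $L\sigma/\kappa$.
\end{corollary}

In this class, the order $d_xd_y/\kappa^2$ of \eqref{kblsize} is needed only when $\log N$ is nearly of order $d_y$. Part 3 shows that the conditions on the error density in Proposition~\ref{prop:lin} and Theorem~\ref{thm:extra}, and convexity in Theorem~\ref{thm:convex}, cannot be dropped. The choice $x=0$ outside the support of $X$ is immaterial: an atom of mass $0.01/n$ at $x$ changes the law of the data by at most $0.01$ in total variation.

\section{Conclusion and future work}

When the errors have a regular density, the sample size of the residuals-based SAA grows with the square root of the number of uncertain parameters. When they have a Gaussian component, extrapolation separates this cost from the target accuracy and is minimax optimal up to logarithms.

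We have not determined the logarithmic factors or the best dependence on $\sigma/\rho$. Theorem~\ref{thm:main} charges regression bias at first order, so it does not by itself improve the Lasso estimate of KBL, and it does not cover dependent errors. It would also be useful to attain the bound of Theorem~\ref{thm:extra} with nonnegative weights, and to extend Theorem~\ref{thm:convex} beyond the convex hull of the covariates.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:extra}}

\paragraph{Weights.} The $\gamma_j$ are Lagrange weights, so $\sum_j\gamma_jP(m_j)=P(0)$ for every polynomial $P$ of degree less than $k$. In particular, $\sum_j\gamma_j=1$. From $m_l-m_j=4(l-j)(l+j-1)$, $(k-j)!\,(k+j-1)!\ge(k-1)!\,k!$ and $\binom{2k}k\le4^k/\sqrt{\pi k}$, we get
\[
|\gamma_j|\sqrt{m_j}=\frac{((2k-1)!!)^2}{4^{k-1}(k-j)!\,(k+j-1)!}\le\frac{4k}{16^k}\binom{2k}k^2\le2.
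\]
Hence $\sum_j|\gamma_j|\le\sum_j|\gamma_j|\sqrt{m_j}\le2k$.

\paragraph{Covariates.} For a pair $t$, let $D_t$ and $\zeta_t$ be the differences of its covariates and of its errors. The $\zeta_t$ are independent and symmetric, with proxy $2\sigma^2$. Let $\Sigma_l$ be the sum of $D_tD_t^\top$ over block $l$, and let $\bar d:=d_x+\norm x^2+\log(n/\delta)$. By (F3) and Lemma~\ref{lem:norm}, with probability $1-\delta/4$ we have $\Sigma_l\succeq n_1I$ for all $l$ and $\norm{x-x^i}^2\le O(1)\bar d$ for all $i\in[n]$. Condition on such covariates.

With $u_{it}:=D_t^\top\Sigma_l^{-1}(x-x^i)$ and $h:=O(1)k^2\bar d/n\ge1/n_0$, we then have
\[
(\hat\Theta_l-\Theta^*)(x-x^i)=\sum_{t\in\text{block }l}u_{it}\zeta_t,\qquad\sum_{t\in\text{block }l}u_{it}^2\le h,\qquad|u_{it}|\le h.
\]
The hypothesis on $n$ gives, with an absolute constant $c_1$ as small as we wish,
\begin{equation}\label{small}
k^2\sigma^2h\sqrt d\le c_1\rho^2,\qquad k^2L^2\sigma^2h\,\ell_k\le c_1\kappa^2.
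\end{equation}
Fix $z$ and let $\phi:=c(z,f^*(x)+\cdot)$. Then
\[
W:=\hat g_n^E(z)-g_{n_0}^*(z)=\frac1{n_0}\sum_{i,j}\gamma_j\bigl[\phi(\eps^i+\Delta_{ij})-\phi(\eps^i)\bigr],\qquad\Delta_{ij}=\sum_tw_{ijt}\zeta_t,
\]
where $w_{ijt}\in\{0,\pm u_{it}\}$ is determined by $\pi_i$ and $\sum_tw_{ijt}^2\le m_jh$.

\paragraph{Bias.} Define the commuting operators $\K_\Delta\psi:=\E\psi(\cdot+\Delta)$ and $\G_b:=\K_{\sqrt b\,G}$. Suppose $\Delta$ has proxy $s^2$ and $q:=s^2\sqrt d/b\le\frac12$, and let $\Delta'$ be an independent copy. By Lemma~\ref{lem:norm}, the likelihood ratio of $\Delta+\sqrt b\,G$ with respect to $\sqrt b\,G$ has second moment
\[
\E e^{\ip\Delta{\Delta'}/b}\le\E e^{s^2\norm\Delta^2/(2b^2)}\le(1-q^2/d)^{-d/2}\le(1-q^2)^{-1/2}\le1+q^2.
\]
Its variance is thus at most $q^2$. The Cauchy--Schwarz inequality and (F2) give
\begin{equation}\label{op}
\norm{(\K_\Delta-I)\G_b\psi}_\infty\le q\min\bigl\{\norm\psi_\infty,\ \sqrt b\,\operatorname{Lip}(\psi)\bigr\}.
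\end{equation}

Fix $i$, write $\pi=\pi_i$, and let $\K_l$ be the operator of $(\hat\Theta_l-\Theta^*)(x-x^i)$, which has proxy $2\sigma^2h$. For $0\le m\le K$, let
\[
F(m):=\E\bigl[(\K_{\pi(1)}\cdots\K_{\pi(m)}\G_{\rho^2}\phi)(U)\bigr].
\]
Then $F(0)=\E\phi(\eps^i)$, and $F(m_j)=\E\phi(\eps^i+\Delta_{ij})$ because the block errors are independent and symmetric. Since the entries of $\pi$ are exchangeable, the $k$th forward difference of $F$ at $m\le K-k$ equals
\[
\E\Bigl[\Bigl(\K_{\pi(1)}\cdots\K_{\pi(m)}\prod_{l=m+1}^{m+k}\bigl[(\K_{\pi(l)}-I)\G_{\rho^2/k}\bigr]\phi\Bigr)(U)\Bigr].
\]
Applying \eqref{op} $k$ times bounds its absolute value by $L\rho q^k$, where now $q=2k\sigma^2h\sqrt d/\rho^2\le2c_1/k$. By Newton's forward difference formula, there is a polynomial $P$ of degree less than $k$ with $P(0)=F(0)$ and $|F(m)-P(m)|\le\binom mkL\rho q^k$ for $m\le K$. As $\binom Kk\le(4ek)^k$, averaging over $i$ gives
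\[
|\E W|\le2k\,(8ec_1)^kL\rho\le2^{-k}L\sigma\le\kappa/16.
\]

\paragraph{Fluctuation.} Write $\eps^i=U^i+\rho G^i$ for $i\le n_0$. We bound the increments of the Doob martingale of $W$ in three stages.

First reveal all $(U^i,\pi_i)$. The conditional mean of $W$ is an average of $n_0$ independent terms. Given $\pi_i$, the vector $\Delta_{ij}$ has proxy $8k^2\sigma^2h$. By \eqref{small} and \eqref{op} with $b=\rho^2$, each term is bounded by $2kL\rho$. By Hoeffding's lemma, this increment has proxy $4k^2L^2\rho^2/n_0$.

Next reveal the $\zeta_t$ one at a time. The increment at $t$ is
\[
\frac1{n_0}\sum_{i,j}\gamma_j\bigl[\psi_{ijt}(w_{ijt}\zeta_t)-\E_{\zeta_t}\psi_{ijt}(w_{ijt}\zeta_t)\bigr].
\]
The $G^i$ have not been revealed, so each $\psi=\psi_{ijt}$ equals $\G_{\rho^2}\tilde\phi$ for an $L$-Lipschitz $\tilde\phi$ determined by the past. The vector $V=w_{ijt}\zeta_t$ has proxy $s^2=2\sigma^2w_{ijt}^2$, and $s^2d\le2\sigma^2h^2d\le\rho^2/2$ by \eqref{small}. Let $D:=\tilde\phi(\rho G+V)-\tilde\phi(\rho G)$ and $A:=\norm V^2/(2\rho^2)$. Use Jensen's inequality, the Cauchy--Schwarz inequality, Lemma~\ref{lem:key} for $\pm\tilde\phi$ and Lemma~\ref{lem:norm}. For all real $\lambda$,
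\[
\E e^{\lambda(\psi(V)-\psi(0))}\le\bigl(\E e^{2\lambda D-A}\bigr)^{1/2}\bigl(\E e^A\bigr)^{1/2}\le e^{2\lambda^2L^2s^2}(1-s^2/\rho^2)^{-d/4}\le2e^{2\lambda^2L^2s^2}.
\]
By (F1), the increment has conditional proxy $O(1)L^2\sigma^2\bar w_t^2$, where $\bar w_t:=n_0^{-1}\sum_{i,j}|\gamma_jw_{ijt}|$ is known after the first stage. The triangle inequality gives $(\sum_t\bar w_t^2)^{1/2}\le\sum_j|\gamma_j|\sqrt{m_jh}\le2k\sqrt h$.

Finally reveal all $G^i$. As a function of these, $W$ is $4kL\rho/\sqrt{n_0}$-Lipschitz, and (F2) applies.

Altogether, $W-\E W$ has proxy $O(1)k^2L^2\sigma^2h$. By \eqref{small}, with probability $1-\delta/4$ we have $|W-\E W|\le3\kappa/32$ at every point of a $\kappa/(32k)$-net. Passing to $\Z$ costs at most $(2k+1)\kappa/(32k)\le3\kappa/32$. Adding the bias gives $\sup_z|\hat g_n^E-g_{n_0}^*|\le\kappa/4$. Since $n_0\ge n^*$, we have $\sup_z|\hat g_n^E-g|\le\kappa/2$ with probability $1-\delta$. \qed

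\subsection{Proof of Theorem~\ref{thm:convex}}

Condition on the covariates. Let $M$ be the matrix with rows $\sqrt{w_i}(x^i-x)^\top$, let $\Pi$ be the orthogonal projection onto its column space, and let $E$ have rows $\sqrt{w_i}(\eps^i)^\top$. By \eqref{weights}, the intercept column $(\sqrt{w_i})_i$ is orthogonal to the columns of $M$. Hence $\norm{\hat\Theta-\Theta^*}_w=\norm{\Pi E}_F$. The matrix $\Pi E$ lies in a space of dimension at most $d_xd_y$ and has proxy $\sigma^2\Gamma/n$. By Lemma~\ref{lem:norm}, $\Theta^*$ is feasible with probability $1-\delta/3$. On that event,
\[
\hat g_n^O(z)\le g_w^*(z):=\sum_iw_i\,c(z,f^*(x)+\eps^i).
\]

Fix $z$ and a measurable selection of subgradients of $c(z,\cdot)$, and let $\lambda^i$ be its value at $f^*(x)+\eps^i$. The $\lambda^i$ are i.i.d.\ with norm at most $L$. Let $J$ have rows $\sqrt{w_i}(\lambda^i-\E\lambda^i)^\top$. For feasible $\Theta$, convexity and $\sum_iw_i(x-x^i)=0$ give
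\[
\sum_iw_i\,c\bigl(z,y^i+\Theta(x-x^i)\bigr)-g_w^*(z)\ \ge\ \sum_iw_i\ip{\lambda^i-\E\lambda^i}{(\Theta-\Theta^*)(x-x^i)}\ \ge\ -2R\,\norm{\Pi J}_F.
\]
By independence, $\E\norm{\Pi J}_F^2\le L^2\sum_i\Pi_{ii}w_i\le L^2\Gamma d_x/n$.

Now $\norm{\Pi J}_F$ is the supremum of $\sum_i\sqrt{w_i}\ip{C_i}{\lambda^i-\E\lambda^i}$ over matrices $C=\Pi C$ with rows $C_i$ and $\norm C_F\le1$. For each $C$, the summands are independent and lie in intervals whose squared lengths sum to at most $b:=4L^2\Gamma/n$. The functional Hoeffding inequality \cite[Theorem~3.26]{wainwright} says that such a supremum exceeds its mean by $t$ with probability at most $e^{-t^2/(4b)}$. Thus, with probability $1-\delta/3$, we have $\norm{\Pi J}_F\le O(1)L\sqrt{\Gamma(d_x+\ell)/n}$ at all points of a $(\kappa/32)$-net. By the hypothesis on $n$, $|\hat g_n^O-g_w^*|\le\kappa/8$ on the net.

Finally, $g_w^*(z)-g(z)$ has proxy $\sigma_c^2\Gamma/n$, so $|g_w^*-g|\le\kappa/8$ on the net with probability $1-\delta/3$. Passing to $\Z$ costs $\kappa/16$. Hence $\sup_z|\hat g_n^O-g|\le\kappa/2$. \qed

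\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part 1.} We build a Gaussian mixture that a Lipschitz cost separates from a Gaussian, but that is indistinguishable from it after slightly more noise is added. The unknown slope supplies the additional noise.

By rescaling, take $L=\rho=1$ and $\sigma=C_0$, where $C_0$ is an absolute constant fixed in Step 1. A method may ignore data, so it suffices to treat $n=\lfloor c_0d_x\sqrt{d/\log(d_xd)}\rfloor$, which satisfies $d_x\le n\le d_xd$. Let $\Pi$ project onto $x^\perp$, and put $\tilde x^i:=\Pi x^i$. If $x=0$, then $\norm{\tilde x^i}^2=d_x$. Otherwise Hoeffding's inequality gives $\pr\{\norm{\tilde x^i}^2<d_x/2\}\le2e^{-d_x/4}$. Together with (F3), this shows that with probability $0.98$,
\begin{equation}\label{lev}
h_i:=(\tilde x^i)^\top\Bigl(nI+\sum_{j\ne i}\tilde x^j(\tilde x^j)^\top\Bigr)^{-1}\tilde x^i\ \ge\ h:=\frac{c_2d_x}n\qquad\forall i\in[n],
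\end{equation}
for an absolute constant $c_2\in(0,1]$.

Put $\eta:=h/72$ and $\beta:=e^{-\eta^2d/8}$. For small $c_0$ we have $n\beta\le10^{-3}$ and $\eta\sqrt d\ge4C_0\ge4\kappa$. A $\chi^2_d$ variable exceeds $(1+\eta)d$ with probability at most $\beta$, and falls below $(1-\eta)d$ with probability at most $\beta$. Let $\mathcal I(t):=\frac12\log(1+1/t)$. The log-likelihood ratio of $\mathcal N(u,tI)$ with respect to $\mathcal N(0,(1+t)I)$ is
\[
\iota_t(u,y)=d\,\mathcal I(t)+\frac{\norm y^2}{2(1+t)}-\frac{\norm{y-u}^2}{2t}.
\]
Draw $\mathcal C=\{u_1,\dots,u_M\}$ i.i.d.\ from $\mathcal N(0,I)$, with $M:=\lceil e^{d(\mathcal I(1)-4\eta)}\rceil\in[e^{d/4},e^d]$. Let $\nu$ be the uniform law on $\mathcal C$, and $\bar u$ its mean.

\emph{Step 1: $\nu$ is sub-Gaussian after centering.} With probability $1-e^{-d}$, all $\norm{u_m}\le3\sqrt d$, and hence $\ip v{u_m}^2/144\le d/16$ for all unit vectors $v$. For fixed $v$, the variables $\exp\min\{\ip v{u_m}^2/144,\,d/16\}$ are i.i.d.\ with mean at most $1.01$. By Hoeffding's inequality, their average exceeds $2$ with probability at most $\exp(-e^{d/8})$. Take a union bound over a $\frac12$-net of the sphere with at most $5^d$ points. For large $d$, with probability at least $3/4$, the $\psi_2(\nu)$-norm of $\ip v\cdot$ is at most $12$ on the net, and hence at most $24$ on the sphere. By (F1), if $U\sim\nu$, then $U-\bar u+G$ has an absolute proxy $C_0^2\ge2$.

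\emph{Step 2: additional noise hides $\mathcal C$.} Let $t:=1+h$. Since $-\mathcal I'\ge1/12$ on $[1,2]$,
\[
\gamma:=d(\mathcal I(t)+\eta)\le d(\mathcal I(1)-5\eta).
\]
The likelihood ratio of $\nu*\mathcal N(0,tI)$ with respect to $\mathcal N(0,(1+t)I)$ is $M^{-1}\sum_me^{\iota_t(u_m,y)}$, and its mean over $\mathcal C$ is one. Split each summand according to whether $\iota_t\le\gamma$. The part with $\iota_t\le\gamma$ has variance over $\mathcal C$ at most $e^\gamma/M\le e^{-\eta d}$ on average over $y$. The other part has mean $\pr\{\iota_t(u_1,u_1+\sqrt t\,G)>\gamma\}\le2\beta$, by the two $\chi^2$ bounds. The expected total variation distance is therefore at most $\frac12e^{-\eta d/2}+2\beta\le3\beta$. By Markov's inequality, we can fix $\mathcal C$ so that Step 1 holds and
\begin{equation}\label{cover}
\operatorname{TV}\bigl(\nu*\mathcal N(0,(1+h)I),\ \mathcal N(0,(2+h)I)\bigr)\le6\beta.
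\end{equation}

\emph{Step 3: a Lipschitz cost detects $\mathcal C$.} Under $\nu*\mathcal N(0,I)$, we have $\dist(y,\mathcal C)^2\le(1+\eta)d$ with probability at least $1-\beta$. Now let $y\sim\mathcal N(0,2I)$. On the set where $\norm y^2\ge2(1-\eta)d$ and $\norm{y-u_m}^2\le(1+3\eta)d$, we have $\iota_1(u_m,y)\ge d(\mathcal I(1)-2\eta)$. This set therefore has probability at most $e^{-d(\mathcal I(1)-2\eta)}$. Summing over $m$,
\[
\pr\{\dist(y,\mathcal C)^2\le(1+3\eta)d\}\le\beta+2e^{-2\eta d}\le3\beta.
\]
The radii $\sqrt{(1+\eta)d}$ and $\sqrt{(1+3\eta)d}$ differ by at least $\eta\sqrt d/2\ge2\kappa$. Let $\phi(y)$ be $\kappa+\sqrt{(1+\eta)d}-\dist(y,\mathcal C)$ truncated to $[-\kappa,\kappa]$. Its mean is above $\kappa/2$ under the first law and below $-\kappa/2$ under the second. Take $\Z=\{-1,1\}$ and $c(z,y)=-z\phi(y)$, so that $\sigma_c\le\kappa$. Then $S^\kappa=\{1\}$ under the first law and $S^\kappa=\{-1\}$ under the second.

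\emph{Step 4: the data do not detect $\mathcal C$.} Let $Y=\Theta\Pi X+U+G$, where either $U\sim\nu$ or $U\sim\mathcal N(0,I)$. In the first case, $\bar u$ is the intercept. For every $\Theta$, both are admissible instances if $c_0\le1/C_0$. Since $\Pi x=0$, their conditional laws at $x$ are those of Step 3.

Give $\Theta$ i.i.d.\ $\mathcal N(0,1/n)$ entries, and condition on covariates satisfying \eqref{lev}. Switch the laws of $U^1,\dots,U^n$ from the first case to the second, one at a time. At switch $i$, the variables $(U^j,y^j)_{j\ne i}$ keep their law. Given these variables, $\Theta\tilde x^i$ is Gaussian with covariance $h_iI$ and is independent of $(U^i,G^i)$. Since $h_i\ge h$, \eqref{cover} shows that the switch changes the law of the data by at most $6\beta$ in total variation. The two mixtures of instances are thus within $0.02+6n\beta\le0.03$ of each other. Every method errs with probability at least $0.48$ under one of them, and hence on some instance.

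\paragraph{Part 2.} By the Varshamov--Gilbert bound, there is a set $\mathcal B\subseteq\{0,1\}^d$ of size at least $e^{d/8}$ with pairwise Hamming distances at least $d/4$. Let $\Z$ consist of $N$ of the unit vectors $(2b-\mathbf 1)/\sqrt d$, $b\in\mathcal B$. Their pairwise inner products are at most $\frac12$. Take $c(z,y)=-L\ip zy$, and for $u\in\Z$ take $f^*(X)=4\kappa\ip xX\,u/(Ld_x)$. Then $S^\kappa=\{u\}$.

The Kullback--Leibler divergence of the law of the data from its law under $f^*=0$ is $8n\kappa^2/(L^2\sigma^2d_x)$. This is at most $\frac13\log N$ if $c_0\le1/24$. By Fano's inequality, the average error probability is at least $1-\frac13-\log2/\log N\ge\frac13$.

\paragraph{Part 3.} Let $s:=8\kappa/(L\sqrt d)$, and let $\eps$ have mass $p(y)\propto e^{-\norm y^2/(2\sigma^2)}$ on the lattice $s\mathbb Z^d$. By Poisson summation, $\vartheta(a):=\sum_{y\in s\mathbb Z^d}e^{-\norm{y-a}^2/(2\sigma^2)}$ is largest at $a=0$. Since $\E e^{\ip u\eps}=e^{\sigma^2\norm u^2/2}\vartheta(\sigma^2u)/\vartheta(0)$, the error has proxy $\sigma^2$.

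For $b\in\mathcal B$, let $P_b$ be the law of the data when $f^*(X)=sb(1+X_1)/2$, and let $P_0$ be its law when $f^*=0$. The observed means, $0$ and $sb$, are lattice points. For a lattice point $a$ we have $\sum_yp(y-a)^2/p(y)=e^{\norm a^2/\sigma^2}$. Hence, for $c_0\le2^{-10}$,
\[
\E_{P_0}(dP_b/dP_0)^2\le e^{ns^2d/\sigma^2}\le e^{d/16}.
\]
Averaging over independent uniform signs shows that there are $\omega_b\in\{-1,1\}$ with
\begin{equation}\label{signs}
\E_{P_0}\Bigl(\frac1{|\mathcal B|}\sum_b\omega_b\frac{dP_b}{dP_0}\Bigr)^2\le\frac{e^{d/16}}{|\mathcal B|}\le e^{-d/16}.
\end{equation}
At $x=0$, the vector $Y$ lies in the coset $sb/2+s\mathbb Z^d$. These cosets are at distance at least $s\sqrt d/4=2\kappa/L$ from each other. The function equal to $\omega_b\kappa$ on coset $b$ therefore extends to an $L$-Lipschitz function $\phi$ on $\R^d$. With $\Z=\{-1,1\}$ and $c(z,y)=-z\phi(y)$, we have $\sigma_c=0$ and $S^\kappa=\{\omega_b\}$. By \eqref{signs} and the Cauchy--Schwarz inequality, any method $\hat z$ has average success probability
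\[
\frac12+\frac1{2|\mathcal B|}\sum_b\omega_b\,\E_{P_b}\hat z\ \le\ \frac12+\frac12e^{-d/32}\ <\ 0.7.
\]
This completes the proof. \qed

\end{document}
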